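# Bounded Hierarchical Languages Need Only One Causal Attention Head per Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Peng, Papadimitriou and Narasimhan (2021) proved that self-attention networks with $O(\log k)$ memory per token per layer can process $\mathsf{Dyck}_{k,D}$, the well-nested strings with $k$ bracket types and depth at most $D$. They showed that $D+1$ hard-attention layers recognize it and that two soft-attention layers generate it. We give simpler, self-contained proofs of both statements within the same resource bounds. Our recognizer repeats one head that looks at the nearest symbol to the left. Our generator never searches for a matching bracket: matched pairs cancel in a softmax average, and the top of the stack dominates what remains. It therefore needs no positional encoding, no tie-breaking and no simulation of hard attention, and one set of weights serves all input lengths.

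## 1 Introduction

Transformers (Vaswani et al., 2017) have no stack, yet they handle text with nested dependencies. In *the report the editors reject survives*, for example, subjects and verbs pair up like the brackets in `([])`. Hahn (2020) proved limitations of self-attention on such patterns when the nesting is unbounded. Yao et al. (2021) then showed that small networks can both recognize and generate them when the depth is bounded. This paper simplifies the proofs of these two results.

The larger simplification is in generation. To predict a close bracket, a network needs the type of the last unclosed open bracket. The existing $O(\log k)$-width constructions find the *position* of that bracket. This means separating it from arbitrarily many earlier brackets at the same depth, so they compare positions and sharpen the attention until the latest candidate wins.

We let those earlier brackets cancel against their partners. Give the two halves of a pair opposite values and equal attention weights. Then only the contents of the stack survive in the average. If the weights grow geometrically up the stack, the signs of the average spell out the type on top (Figure 1b).

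For recognition we keep the plan of Yao et al., which erases the innermost pairs once per layer. Their two brackets find each other with a left head and a right head. We instead move each open bracket to the next occupied position (Figure 1a). An innermost pair then meets in one cell, and the left head alone suffices.

**(a)**

| input | $\gamma$ | ( | [ | ] | [ | ] | ) | $\omega$ |
|---|---|---|---|---|---|---|---|---|
| layer 1 | · | · | ( | · | · | · | ) | $\omega$ |
| layer 2 | · | · | · | · | · | · | · | $\omega$ |

**(b)**

| prefix | $\gamma$ | [ | ] | ( | [ | ] |
|---|---|---|---|---|---|---|
| value | $\mathbf t_0$ | $\mathbf t_2$ | $-\mathbf t_2$ | $\mathbf t_1$ | $\mathbf t_2$ | $-\mathbf t_2$ |
| weight | $\alpha_1$ | $\alpha_2$ | $\alpha_2$ | $\alpha_2$ | $\alpha_3$ | $\alpha_3$ |

*Figure 1: (a) Open brackets move right and vanish on meeting their partners. (b) Weights depend only on stack level, so the average is $\alpha_1\mathbf t_0+\alpha_2\mathbf t_1$. For $\pm1$ codes and $\alpha_2>\alpha_1$, its sign vector is $\mathbf t_1$.*

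## 2 Related work

**Generation.** Hewitt et al. (2020) studied the generation of $\mathsf{Dyck}_{k,D}$ by recurrent networks. The generator of Yao et al. (2021) ranks positions by depth, openness and recency. Its matching head is specified with hard attention, and the conversion to softmax offered in their Appendix A scales the scores with the input length and rounds the weights. Hayakawa and Sato (2024) treat unbounded depth without an external positional encoding. They use three layers, the first of which computes a substitute encoding, and they also search for the latest position at the current depth.

The closest work is Wen et al. (2023), and the idea that matched brackets should cancel in attention is theirs. They derive it as a balance condition and obtain two-layer generators without positional encoding. Their construction uses linearly independent embeddings and a decoding network of width $O(k^2D^2)$, so it does not give the memory bound of Yao et al. Our step is to combine cancellation with geometric weights. All stack levels can then share $\lceil\log_2(k+1)\rceil$ coordinates, and decoding reduces to taking signs.

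| Generator | Layers | Width | Searches by position |
|---|---|---|---|
| Yao et al. (2021) | 2 | $O(\log k)$ | yes |
| Wen et al. (2023) | 2 | $O(k^2D^2)$ | no |
| Hayakawa and Sato (2024) | 3 | $O(\log k)$ | yes |
| This paper | 2 | $O(\log k)$ | no |

Several other ingredients are borrowed. Counting by uniform attention appears in Bhattamishra et al. (2020), and turning the count into a unit vector by layer normalization is from Yao et al. Assigning the same level to both halves of a pair is standard; see Weiss et al. (2021). Writing a stack as a geometric sum goes back at least to Siegelmann and Sontag (1995). Chiang and Cholak (2022) use layer normalization to amplify a small signal.

**Recognition.** Later presentations of the hard-attention recognizer (Yang et al., 2024, §3.2; Yang et al., 2026) retain the two-sided matching. Yang et al. (2024) also prove, through temporal logic, that future masking suffices for every star-free language, though that theorem does not state the layer and width bounds needed here. Our one-sided rule was suggested by the decomposition of a bounded counter into a cascade of reset automata (Krohn and Rhodes, 1965; Maler, 2010).

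None of these results is assumed in our proofs.

## 3 Preliminaries

### 3.1 Dyck Languages

Let $\Sigma=\{\langle_a,\ \rangle_a : a\in[k]\}$, and let $\gamma,\omega$ be start and end tokens. A word over $\Sigma$ is *well nested* if it can be read with a stack that starts and ends empty, where $\langle_a$ pushes $a$ and $\rangle_a$ must pop $a$. Its *depth* is the largest stack size reached. Write $W_r$ for the set of well-nested words of depth at most $r$. Then

$$\mathsf{Dyck}_{k,D}=\gamma\,W_D\,\omega .$$

### 3.2 Self-attention Networks

We use the model of Yao et al. Position $i$ of an input $w_{1:n}$ starts with a vector $\mathbf x_i$ that holds an embedding of $w_i$ and possibly the positional encoding $i/n$. Each layer applies attention and then a feed-forward network.

**Attention.** A head has affine maps $Q,K,V$, and position $i$ gives position $j$ the score $Q\mathbf x_i\cdot K\mathbf x_j$. *Soft attention* averages the values $V\mathbf x_j$ with weights proportional to the exponentials of the scores. *Hard attention* returns the value with the highest score. As in the two original constructions, *future masking* allows $j<i$ in the recognizer and $j\le i$ in the generator. A head with no allowed position returns zero.

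**Feed-forward network (FFN).** The FFN at position $i$ receives the attention output together with $\mathbf x_i$. Yao et al. supply $\mathbf x_i$ by an identity head; a residual connection does the same, and we do not count it as a head. An FFN consists of a constant number of affine maps and ReLUs, optionally with residual connections and layer normalization.

Layer normalization subtracts the mean and divides by the standard deviation. For nonzero $\mathbf z\in\mathbb R^d$, it sends $(\mathbf z,-\mathbf z)$ to $\sqrt d\,(\mathbf z,-\mathbf z)/\|\mathbf z\|_2$. So an FFN can compute

$$N(\mathbf z)=\mathbf z/\|\mathbf z\|_2 .$$

**Precision and memory size.** Precision counts the bits in a scalar. Memory size per layer counts the scalars at a position. Our memory bounds also cover the hidden layers of the FFNs. We read $O(\log k)$ as $O(1)$ when $k=1$.

### 3.3 Language Generation and Recognition

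Inputs lie in $\gamma\Sigma^*\omega$. A network *recognizes* $\mathcal L$ if its output at the last position is $1$ exactly for the inputs in $\mathcal L$.

For generation, a softmax decoder at position $i$ produces a distribution $f(\cdot\mid w_{1:i})$ on the $2k+2$ tokens. The network *generates* $\mathcal L$ if, for some $\epsilon>0$ and all inputs,

$$w_{1:n}\in\mathcal L\iff f(w_{i+1}\mid w_{1:i})\ge\epsilon\ \text{ for all }1\le i<n .$$

## 4 Theoretical Results

Let $k$ and $D$ be any positive integers.

**Theorem 4.1 (Hard attention, recognition).** *$\mathsf{Dyck}_{k,D}$ is recognized by a hard-attention network with $D+1$ layers, positional encoding $i/n$, memory size $O(\log k)$ per layer, and precision $O(\log n)$ on inputs of length $n$. Every layer uses the same single future-masked head.*

**Theorem 4.2 (Soft attention, generation).** *$\mathsf{Dyck}_{k,D}$ is generated by a soft-attention network with two layers, memory size $O(\log k)$ per layer, and precision $O(\log n)$ on inputs of length $n$. Each layer has one future-masked head and an FFN with residual connections and one layer normalization. There is no positional encoding, and the weights do not depend on $n$.*

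**Relation to the original statements.** These imply Theorems 4.1 and 4.2 of Yao et al., which additionally allow a past-masked head and a positional encoding, respectively. Their paper also states a precision lower bound (its Theorem 4.3), which we do not reprove. Yang et al. (2024, footnote 1) point out that it contradicts their own results and report that its key lemma is false.

**Required precision.** For Theorem 4.2 we prove the bound $O(\log(nkD))$ with an absolute constant. In particular, the $D\log k$ bits of the stack are not hidden in the precision.

## 5 Constructions

### 5.1 $(D+1)$-layer Hard-Attention Network

Treat $\omega$ as a close bracket of type $k+1$, and introduce an error symbol $\bot$ as a close bracket of type $k+2$. No open bracket has either type. A *peak* of a word is a factor $\langle_a\,\rangle_b$; distinct peaks are disjoint. Let $R(z)$ be obtained from $z$ by simultaneously deleting every peak with $a=b$ and replacing every other peak by $\bot$.

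**Lemma 5.1.** *If $z$ ends in $\omega$ or $\bot$ and $r\ge1$, then $z\in W_r\,\omega$ if and only if $R(z)\in W_{r-1}\,\omega$.*

*Proof.* If $z\in W_r\,\omega$, its peaks are the matched pairs that enclose nothing. These include all pairs at depth $r$, so deleting them leaves a word in $W_{r-1}\,\omega$.

Conversely, suppose $R(z)\in W_{r-1}\,\omega$. Since $R(z)$ contains no $\bot$, the word $z$ arises by inserting disjoint factors $\langle_a\,\rangle_a$ into $R(z)$. None is inserted after $\omega$, because $z$ ends in $\omega$ or $\bot$. Such insertions keep a word well nested and raise its depth by at most one. ∎

We now make one layer compute $R$.

**Representation.** Position $i$ stores a *cell* $(a_i,b_i)$, written in binary. The cell is $(a,0)$ for $\langle_a$, $(0,b)$ for $\rangle_b$, or $(0,0)$ for a blank. The position also stores $i/n$ and a bit $o_i$ that is $1$ when the cell is occupied, that is, not blank. We embed $\gamma$ as a blank. The *current word* consists of the occupied cells, read from left to right.

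**Attention.** Use query $1$, key $o_j+j/n$ and value $(a_j,o_j)$. The output $(a_i',o_i')$ comes from the nearest occupied cell to the left of $i$. If there is no such cell, it is $(0,0)$.

**Feed-forward network.** Blank cells stay blank. An occupied cell is updated by

$$
(a_i,b_i)\leftarrow
\begin{cases}
(a_i',b_i)&\text{if }a_i'=0\text{ or }b_i=0,\\
(0,0)&\text{if }a_i'=b_i\ne0,\\
(0,k+2)&\text{otherwise,}
\end{cases}
$$

and $o_i$ is recomputed. This is a Boolean circuit of constant depth with $O(\log k)$ gates. An FFN evaluates it using $\neg x=1-x$ and $x_1\wedge\dots\wedge x_q=\mathrm{ReLU}(x_1+\dots+x_q-q+1)$, and copies $i/n$.

Cell $n$ always holds $\omega$ or $\bot$, so every open bracket has an occupied cell to its right. Replacing $a_i$ by $a_i'$ moves each open bracket into the next occupied cell, where we read it before any close bracket in that cell. This leaves the word unchanged, and the cells that now hold two brackets are exactly its peaks. The last two cases of the update then apply $R$.

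**Final layer.** Apply $D$ such layers. By Lemma 5.1, the input lies in $\mathsf{Dyck}_{k,D}$ exactly when the current word lies in $W_0\,\omega=\{\omega\}$. Layer $D+1$ runs the same head and accepts if $b_n=k+1$ and $o_n'=0$.

Rounding $i/n$ to $\lceil\log_2n\rceil+1$ fractional bits keeps the positions distinct and in $(0,1]$, so it changes no attention output. Apart from positions and keys, all numbers are integers of magnitude $O(\log k)$. This proves Theorem 4.1. ∎

### 5.2 Two-layer Soft-Attention Network

Here we treat $\gamma$ and $\omega$ as the brackets $\langle_0$ and $\rangle_0$, and put $H=D+1$. Call $w_{1:i}$ *live* if it is a nonempty proper prefix of a string in $\mathsf{Dyck}_{k,D}$. Its stack has $\gamma$ at the bottom and height $h_i\in[H]$. The *legal* next tokens are the close bracket that matches the top and, if $h_i<H$, the $k$ ordinary open brackets.

An input outside the language has a first illegal token, and that token follows a live prefix. So it suffices to separate legal from illegal tokens after each live prefix.

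Define the *level* $\ell_i\in[H]$ to be the stack slot that $w_i$ fills or empties. Thus $\ell_i=h_i$ if $w_i$ is open, and $\ell_i=h_i+1$ if it is close. The two halves of a matched pair have the same level.

**Representation.** Let $m=\lceil\log_2(k+1)\rceil$, and choose distinct codes $\mathbf t_0,\dots,\mathbf t_k\in\{\pm1\}^m$. Put $s_i=1$ if $w_i$ is open and $s_i=-1$ otherwise. If $w_i$ has type $a$, put $\mathbf v_i=s_i\mathbf t_a$. The embedding of $w_i$ is $[\mathbf v_i,s_i,g_i]$, where the bit $g_i$ indicates $w_i=\gamma$.

**First layer – Level counting.** A head with zero scores and values $(s_j,g_j)$ returns $(h_i/i,\,1/i)$. The FFN keeps $\mathbf v_i,s_i$ and computes

$$
\frac{\ell_i}{i}=\frac{h_i}{i}+\mathrm{ReLU}\Big(\frac1i-1-s_i\Big),\qquad
\mathbf u_i=N\Big(\frac Hi,\frac{\ell_i}i\Big)=\big(\cos\theta(\ell_i),\,\sin\theta(\ell_i)\big),
$$

where $\theta(r)=\arctan(r/H)$. On $[0,H]$ we have $0\le\theta\le\pi/4$ and $\frac1{2H}\le\theta'\le\frac1H$.

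**Second layer – Cancellation.** Use query $32H^2\mathbf u_i$, key $\mathbf u_j$ and value $\mathbf v_j$. Call the output $\mathbf y_i$.

**Lemma 5.2.** *Let $w_{1:i}$ be live, and let $\mathbf t$ be the code of the type on top of its stack. Then $\mathbf y_i=\alpha(\mathbf t+\boldsymbol\eta)$ with $\|\boldsymbol\eta\|_\infty\le1/3$ and $\alpha\ge e^{-16}/i$.*

*Proof.* Write $h=h_i$, and let $a_1,\dots,a_h$ be the types on the stack from bottom to top. Every token of level $r$ receives the score

$$\sigma(r)=32H^2\cos x_r,\qquad x_r=\theta(\ell_i)-\theta(r).$$

The halves of a matched pair have equal scores and opposite values, so they cancel. With $Z=\sum_{j\le i}e^{\sigma(\ell_j)}$, this leaves

$$\mathbf y_i=\frac1Z\sum_{r=1}^{h}e^{\sigma(r)}\,\mathbf t_{a_r}.$$

For $r<h$ we have $0\le x_h<x_r\le\pi/4$ and $x_r-x_h\ge(h-r)/(2H)$. Since $\sin x\ge x/2$ on $[0,\pi/4]$,

$$\sigma(h)-\sigma(r)=32H^2\int_{x_h}^{x_r}\sin x\,dx\ \ge\ 8H^2(x_r-x_h)^2\ \ge\ 2(h-r).$$

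Factoring out $\alpha=e^{\sigma(h)}/Z$ therefore gives $\|\boldsymbol\eta\|_\infty\le\sum_{q\ge1}e^{-2q}<1/3$.

Finally, $\ell_i\le h+1$ gives $x_h\le1/H$, so $\sigma(h)\ge32H^2(1-x_h^2/2)\ge32H^2-16$. No score exceeds $32H^2$, and hence $\alpha\ge e^{-16}/i$. ∎

**Output.** Each coordinate of $\mathbf t+\boldsymbol\eta$ has the same sign as in $\mathbf t$ and magnitude in $[2/3,4/3]$. So each coordinate of $2\sqrt m\,N(\mathbf y_i)$ has that sign and magnitude at least $1$. The second FFN thus recovers the top code exactly:

$$\mathbf t=\mathrm{clip}\big(2\sqrt m\,N(\mathbf y_i)\big),\qquad \mathrm{clip}(x)=\mathrm{ReLU}(x+1)-\mathrm{ReLU}(x-1)-1 .$$

It also computes

$$\varphi=\mathrm{ReLU}\big(s_i-2H(u_{i,1}-u_{i,2})\big).$$

The difference $u_{i,1}-u_{i,2}=(H-\ell_i)/\sqrt{H^2+\ell_i^2}$ is zero if $\ell_i=H$ and at least $1/(2H)$ otherwise. So $\varphi=1$ when $w_i$ is an open bracket of level $H$, which is exactly when $h_i=H$. In all other cases $\varphi=0$.

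With $\lambda=\ln(8k+8)$, the decoder assigns the affine logits

$$
\rangle_a:\ \lambda(\mathbf t_a\cdot\mathbf t-m)\quad(0\le a\le k),\qquad
\langle_a:\ -\lambda\varphi\quad(1\le a\le k),\qquad
\gamma:\ -\lambda .
$$

Legal tokens have logit $0$, and illegal tokens have logit at most $-\lambda$. Some token is always legal, so the softmax denominator lies in $[1,2k+2]$. Put $\epsilon=1/(4k+4)$. Then each legal token has probability at least $2\epsilon$, and each illegal token has probability at most $\epsilon/2$. Appendix A checks that this gap survives rounding, which completes the proof of Theorem 4.2. ∎

## 6 Discussion

The generator needs the type on top of the stack but not its position. Once matched pairs cancel, softmax has to separate only $D+1$ levels rather than $n$ positions, which is why fixed scores suffice. The signal $\mathbf y_i$ can still be as small as order $1/n$, in line with Hahn's (2020) bound on the influence of one token. Layer normalization restores its size. Like the original construction, ours therefore relies on normalization not being Lipschitz near zero. Our results concern what these networks can express, and we make no claim that training finds them.

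## A Precision Details of Section 5.2

Let $M=2nkD$; all implied constants below are absolute. Round every weight and every arithmetic result to $p$ fractional bits. Evaluate each softmax in the usual way, by first subtracting the largest score.

The network runs in a constant number of stages. In each stage, a scalar is obtained as a sum or maximum of $M^{O(1)}$ terms, a product or quotient of two numbers, a square root, or the exponential of a nonpositive number.

In the exact computation on a live prefix of length at most $n$, all numbers have magnitude $M^{O(1)}$. All divisors and arguments of square roots are at least $M^{-O(1)}$, because:

- every softmax denominator is at least $1$;
- the vector normalized in the first layer has norm at least $1/n$;
- the vector normalized in the second layer has norm at least $\frac23e^{-16}/n$, by Lemma 5.2.

Each stage is therefore $M^{O(1)}$-Lipschitz in the maximum norm within distance $M^{-O(1)}$ of its exact input, and it adds a rounding error of at most $M^{O(1)}2^{-p}$. Take $p$ to be a large enough constant multiple of $\log M$. By induction over the stages, the rounded computation stays in these neighborhoods, and every output probability changes by at most $M^{O(1)}2^{-p}<\epsilon/2$. Legal tokens then keep probability above $\epsilon$, and illegal tokens stay below $\epsilon$.

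The integer parts also take $O(\log M)$ bits. The precision is thus $O(\log(nkD))$, which is $O(\log n)$ for fixed $k$ and $D$. ∎
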